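# Time and memory lower bounds for interval bounding chains on linear extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huber's perfect sampler for the linear extensions of an $n$-element partial order uses a bounding chain that confines each element to an interval of positions. It takes $O(n^3\ln n)$ steps, and its non-Markovian coupling remembers $O(n\ln n)$ bits. We show that, for bounding chains that keep such intervals, both orders are optimal in the worst case. For every large even $n$ there is a partial order on which an interval bounding chain for the Karzanov/Khachiyan chain needs $e^{\Omega(n)}$ steps whenever the coupling remembers at most $\frac1{4000}n\log_2 n$ bits. This includes every Markovian complete coupling. With unlimited memory, an interval bounding chain still needs $\Omega(n^3\ln n)$ steps under every schedule of adjacent transpositions fixed in advance, whatever the transposition probabilities.

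*Keywords:* Perfect simulation; Linear extensions; Bounding chains; Lower bounds

## 1. The problem

Let $\Omega$ be the set of linear extensions of a partial order on $n$ elements. Karzanov and Khachiyan [8] studied the random walk on $\Omega$ that transposes adjacent incomparable elements. Following work of Bubley and Dyer [1] on a weighted version, Wilson [13] showed that its worst-case mixing time is $\Theta(n^3\ln n)$.

Coupling from the past (CFTP) [11] turns such a chain into a perfect sampler, provided that all starting states can be run together and their coalescence can be detected. Felsner and Wernisch [2] did this by monotonicity for two-dimensional orders. Huber [6] handled every partial order in expected time $O(n^3\ln n)$, using a bounding chain that records an upper bound on the position of each element. He later reduced the constant and the number of random bits with a deterministic scan [7].

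An unusual feature of [6] is that the coupling is non-Markovian: the way the states move together depends on the current bounds. Huber remarked that this appears to be needed. We ask whether it is, and how much the coupling must remember. Lower bounds for couplings of two copies, such as that of Kumar and Ramesh [9], cannot answer this, because two copies of this chain couple quickly. Grimmett and Holmes [5] study whether independent random maps coalesce at all, whereas our concern is the time taken.

We consider *interval bounding chains*, which keep both a lower and an upper bound on each position and may use unlimited computation to update them. Our main result (Theorem 3) is that, on an explicit partial order, they need exponential time unless the coupling remembers $\Omega(n\ln n)$ bits. The coupling may otherwise depend arbitrarily on the partial order, the time and the whole state being moved. Within this class, therefore, a non-Markovian coupling is necessary, and Huber's has the least possible memory up to a constant factor.

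A second question is whether a different chain would be faster. Wang [12] recently showed that the random-to-random shuffle gives approximate samples after $O(n^2\ln n)$ attempted adjacent transpositions. Theorem 12 shows that an interval bounding chain needs $\Omega(n^3\ln n)$ steps under any schedule of positions and transposition probabilities fixed in advance, even if transpositions attempted with probability one are free. For fair coins, bounds of this order are already known for mixing times, with random positions [13] and with repeated sweeps [14]. The point of Theorem 12 is that it also covers schedules that mix much faster.

Both results concern detection by intervals. They do not exclude other ways of detecting coalescence, or other perfect samplers.

## 2. Complete couplings and bounding chains

For $x\in\Omega$, write $x(i)$ for the element in position $i$, $x^{-1}(a)$ for the position of $a$, and $I_x(\ell)=\{x(1),\dots,x(\ell)\}$. The Karzanov/Khachiyan kernel $K$ transposes each adjacent incomparable pair with probability
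$$\kappa=\frac1{2(n-1)},$$
and otherwise holds.

A *complete coupling* of kernels $K_0,K_1,\dots$ is a sequence of random maps $f_t:\Omega\to\Omega$ such that
$$\mathbf P(f_t(x)=x'\mid\mathcal F_t)=K_t(x,x')\qquad\text{for all }x,x'\in\Omega .$$
Here $\mathcal F_t$ is the history before step $t$, which includes $f_0,\dots,f_{t-1}$. Until Section 5, every $K_t$ is $K$. A single map may transpose different positions in different states.

**Definition 1.** The coupling has *$s$ bits of memory* if, for each $t$, the conditional law of $f_t$ given $\mathcal F_t$ belongs to a nonrandom family of at most $2^s$ laws.

Markovian couplings in the sense of [6] have $s=0$. The law of Huber's map is determined by his bounding state, which consists of $n+1$ integers between $1$ and $n$. So his coupling has $(n+1)\log_2n$ bits of memory.

**Definition 2.** An *interval bounding chain* is a sequence of sets
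$$Y_t=\{x\in\Omega: L_t(a)\le x^{-1}(a)\le R_t(a)\text{ for all }a\}$$
with $Y_0=\Omega$ and $f_t(Y_t)\subseteq Y_{t+1}$. It detects coalescence when $|Y_t|=1$.

The chains in [6,7] have this form with $L_t\equiv1$.

For $S\subseteq\Omega$, let $\operatorname{hull}(S)$ consist of the linear extensions in which every element lies between its least and greatest positions over $S$. Equivalently, $x\in\operatorname{hull}(S)$ when
$$\bigcap_{z\in S}I_z(\ell)\subseteq I_x(\ell)\subseteq\bigcup_{z\in S}I_z(\ell)\qquad\text{for all }\ell. \tag{1}$$
This equivalence also holds one element at a time.

Every interval bounding chain contains the one defined by $Y_{t+1}=\operatorname{hull}(f_t(Y_t))$. We therefore work with this smallest chain, taking $L_t(a)$ and $R_t(a)$ to be the extreme positions of $a$ over $Y_t$. Following a state that attains $R_t(a)$ shows that
$$R_{t+1}(a)\ge R_t(a)-1,\qquad \mathbf P(R_{t+1}(a)<R_t(a)\mid\mathcal F_t)\le\kappa . \tag{2}$$
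The corresponding statements hold for $L_t$.

Our proofs use auxiliary coins that are independent of the coupling. Those already tossed are included in $\mathcal F_t$. Throughout, $n$ is even and sufficiently large.

## 3. The partial order

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large even $n$, some $n$-element partial order $P_n$ has the following property. For every complete coupling of the Karzanov/Khachiyan chain with $s\le\frac1{4000}n\log_2n$ bits of memory, every interval bounding chain, and every $t\ge1$,*
$$\mathbf P(|Y_t|=1)\le t\,e^{-cn}.$$

We will follow two states inside $Y_t$ that occasionally decline a move towards each other. A state can do this when the elements being moved are strictly inside their bounds. To prevent it, the coupling must keep many elements exactly at their bounds. This section shows that doing so for two adjacent elements requires predicting which elements they are. Section 4 completes the proof.

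No attempt is made to optimize constants. Put
$$\omega=e^{-2000},\qquad r=\Big\lfloor \frac{\omega^2n}{2\cdot10^6}\Big\rfloor,\qquad k_0=\Big\lceil \frac n{200}\Big\rceil,\qquad m=\Big\lfloor\frac{n/2-2k_0}{r}\Big\rfloor .$$
Note that $m$ is bounded. Let $A$ be the order on $n/2$ elements made of the following parts, each entirely below the next:

- a chain of $k_0$ elements;
- $m$ antichains of size $r$, called *layers*;
- a chain containing the remaining elements.

Let $B$ be a copy of $A$, and let $P_n$ be their disjoint union. At most $0.03n$ elements lie outside the layers.

A linear extension $x$ is determined by its order within each layer together with either of the functions
$$\alpha_x(\ell)=|A\cap I_x(\ell)|,\qquad h_x(\ell)=\ell-2\alpha_x(\ell).$$
We call $h_x$ the *profile*. It is a path with steps $\pm1$ that vanishes at $0$ and $n$. It has a *peak* at $i$ when $x(i)\in B$ and $x(i+1)\in A$, and a *valley* in the opposite case.

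Let $J=\{k_0,\dots,n-k_0\}$. Call a pair $(z,y)$ *separated* if $h_z\ge4r$ and $h_y\le-4r$ on $J$. Two observations will be used to check (1).

(a) Two down-sets of $A$ whose sizes differ by at least $r$ are nested. The same holds for $B$.

(b) For $\ell\notin J$, the set $I_x(\ell)$ splits no layer. Hence (1) holds at $\ell$ for $S=\{z,y\}$ whenever $\alpha_x(\ell)$ lies between $\alpha_z(\ell)$ and $\alpha_y(\ell)$.

We use two symmetries. Exchanging $A$ and $B$ exchanges the roles of $z$ and $y$. Exchanging $A$ and $B$ while also reversing the positions and the partial order preserves the role of $z$, and turns upper bounds on $A$ into lower bounds on $B$. The reversal exchanges the two end chains. This is harmless, since both have at least $k_0$ elements.

**Lemma 4.** *If $(z,y)$ is separated, then every linear extension with profile $\operatorname{median}(h_z,h_z-2r,h_y)$ belongs to $\operatorname{hull}\{z,y\}$.*

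**Proof.** The median has steps $\pm1$, vanishes at both ends, and lies between $h_z$ and $h_y$. Outside $J$, apply (b). On $J$, a state $x$ with this profile has $\alpha_x=\alpha_z+r\le\alpha_y-r$, so (a) gives (1). □

The next lemma supplies states that place two chosen elements side by side while forgetting much of the order of $z$.

**Lemma 5.** *Let $(z,y)$ be separated and let $\Lambda$ be a layer of $A$. Suppose that, in $z$, all elements below $\Lambda$ come before position $i$, and at least two elements of $\Lambda$ have positions at least $i$. Then for distinct $u,v\in\Lambda$ there is a state $W(u,v)$, with $u$ at $i$ and $v$ at $i+1$, such that:*

1. *it depends only on $i,u,v$, the two profiles, and the orders in $z$ of $B$ and of the layers above $\Lambda$;*
2. *it belongs to $Y_t$ whenever $z,y\in Y_t$, $R_t(u)\ge i$ and $R_t(v)\ge i+1$.*

**Proof.** Let $k$ be the number of elements in or below $\Lambda$. The hypothesis says that $k-r\le\alpha_z(i-1)\le k-2$. It follows that $i-1,i,i+1\in J$, and separation gives $\lfloor(i-1)/2\rfloor\ge k$.

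Put $\gamma(\ell)=\operatorname{median}(\alpha_z(\ell),\lfloor\ell/2\rfloor,\alpha_y(\ell))$, which equals $\lfloor\ell/2\rfloor$ on $J$. Define
$$\alpha(\ell)=\begin{cases}\min(\gamma(\ell),k-2),&\ell<i,\\ k-1,&\ell=i,\\ \max(\alpha_z(\ell),k),&\ell>i.\end{cases}$$
This function rises from $0$ to $n/2$ in steps of $0$ or $1$, with $\alpha(i-1)=k-2$ and $\alpha(i+1)=k$.

Let $W=W(u,v)$ have $\alpha_W=\alpha$. Order $B$ and the layers above $\Lambda$ as in $z$. Order the lower layers and $\Lambda\setminus\{u,v\}$ by a fixed numbering, and end $\Lambda$ with $u,v$. Property 1 is then clear.

For property 2, we check (1) with $S=\{z,y\}$ for the elements other than $u,v$. Outside $J$, the function $\alpha$ equals $\gamma$ or $\alpha_z$, so (b) applies. At $\ell\in J$ we have
$$\alpha_z\le\alpha\le\lfloor\ell/2\rfloor\le\alpha_y-2r .$$
By (a), $A\cap I_W\subseteq I_y$ and $B\cap I_y\subseteq I_W$. Since $W$ and $z$ order $B$ alike, $B\cap I_W\subseteq I_z$.

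It remains to show that $(A\cap I_z)\setminus\{u,v\}\subseteq I_W$. One of three cases occurs.

- If $\alpha=\lfloor\ell/2\rfloor$, then (a) applies.
- If $k-2\le\alpha\le k$, then $A\cap I_z$ lies among the lowest $k$ elements of $A$, and $I_W$ contains all of these except possibly $u,v$.
- If $\alpha=\alpha_z>k$, then $A\cap I_W=A\cap I_z$.

Finally, $u$ and $v$ come before position $i$ in $y$. Their lower bounds are therefore respected, and their upper bounds are respected by assumption. □

Fix a separated pair $(z,y)$ and a law $\nu$ for a random map with marginals $K$. Suppose that $z(i)$ and $z(i+1)$ belong to the same layer $\Lambda$ of $A$, so that Lemma 5 applies. Put $a=z(i)$, and let $V$ be the set of elements of $\Lambda$ after $a$ in $z$.

Let $E(u,v)$ be the event that the map transposes positions $i,i+1$ of $W(u,v)$. It has probability $\kappa$. Call $v\in V$ *favoured* if, for every $u\in V\setminus\{v\}$,
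$$\nu\big(E(a,u)\setminus E(u,v)\big)<\frac\kappa2\quad\text{and}\quad \nu\big(E(a,v)\cap E(v,u)\big)<\frac\kappa2 . \tag{3}$$
Call the position $i$ *predicted* if $z(i+1)$ is favoured.

**Lemma 6.** *At most one element of $V$ is favoured. Suppose moreover that $z,y\in Y_t$, that $\nu$ is the conditional law of $f_t$, and that $i$ is not predicted. Then, with conditional probability at least $\kappa/2$, both $R_{t+1}(z(i))$ and $R_{t+1}(z(i+1))$ are at least $i+1$.*

**Proof.** Suppose that distinct $v,v'$ are favoured. Use the first inequality of (3) for $v$ with $u=v'$, and the second for $v'$ with $u=v$. Their sum gives $\nu(E(a,v'))<\kappa$, which is false.

Now let $v=z(i+1)$, and choose $u$ for which (3) fails. By Lemma 5, the four states appearing in (3) all lie in $Y_t$. On either event in (3), the image of one of them has $a$ at $i+1$, and the image of another has $v$ at $i+1$ or later. □

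## 4. Two states that stay apart

Given $z\in Y_t$, define the *slack* of an element by
$$\sigma(a)=R_t(a)-z^{-1}(a)\quad(a\in A),\qquad \sigma(b)=z^{-1}(b)-L_t(b)\quad(b\in B).$$
An element is *tight* if its slack is zero. A peak is *open* if neither of its two elements is tight. If $f_t$ transposes an open peak of $z$, then (2) shows that $z$ itself still belongs to $Y_{t+1}$.

Set
$$\varepsilon=\frac1{100n},\qquad T=\frac{100n^2}{\kappa},\qquad H=\frac{\omega n}{1000},\qquad\psi(\ell)=\sin\frac{\pi\ell}n .$$
Call $(z,y)$ *good* if $h_z\ge H\psi-10r$ and $h_y\le-H\psi+10r$ everywhere. Since $\psi\ge1/100$ on $J$, a good pair is separated.

Time is divided into epochs of $2T$ steps. An epoch that begins with a good pair in the bounding chain runs as follows.

> **One epoch**
>
> **Replace** $z$ by a uniformly random state with the profile in Lemma 4
>
> **For** each of the next $2T$ maps $f_t$
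>
> &emsp;**If** $f_t$ transposes an open peak of $z$, keep $z$ with probability $\varepsilon$, and otherwise **set** $z\leftarrow f_t(z)$
>
> &emsp;**Else set** $z\leftarrow f_t(z)$

The state $y$ is treated simultaneously by the same rule with $A$ and $B$ exchanged. Both replacements use the old pair. Both states remain in the bounding chain.

We analyse one epoch, conditionally on the history before the replacement, and count time from its start. Write $z_t,y_t$ for the two states and $h_t=h_{z_t}$. *With high probability* means with probability at least $1-e^{-cn}$ for an absolute constant $c>0$. Given $\mathcal F_t$, each legal transposition of $z_t$ is made with probability between $(1-\varepsilon)\kappa$ and $\kappa$.

We use Freedman's inequality [4]. If a martingale starts at zero, has increments bounded in absolute value by $b$, and has conditional variances summing to at most $v$, then its final value exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx))$.

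Let $\Delta$ be the second difference operator on $\{1,\dots,n-1\}$ with zero boundary values, and put $Q=I+\kappa\Delta$. Let $\rho_t$ be the indicator vector of the open peaks of $z_t$.

**Lemma 7.** *With high probability, for all $t\le2T$,*
$$\Big\|h_t-Q^th_0-2\varepsilon\kappa\sum_{u<t}Q^{t-1-u}\rho_u\Big\|_\infty\le r, \tag{4}$$
*and $(z_t,y_t)$ is separated.*

**Proof.** Transposing a peak or valley at $i$ adds $\Delta h_t(i)$ to $h_t(i)$. Hence
$$\mathbf E[h_{t+1}\mid\mathcal F_t]=Qh_t+2\varepsilon\kappa\rho_t .$$
For fixed $t$ and $\ell$, coordinate $\ell$ of the vector in (4) is therefore a sum of martingale differences, each bounded by $4$. A step changes at most one coordinate of the profile, so their conditional variances sum to at most
$$4\kappa\sum_{w\ge0}\sum_jQ^w(\ell,j)^2\le4\kappa(I-Q)^{-1}(\ell,\ell)=\frac{4\ell(n-\ell)}n\le n .$$
Freedman's inequality and a union bound give (4).

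As in [13], we use the eigenvector $\psi$ of $Q$. Its eigenvalue is $\lambda=1-4\kappa\sin^2(\pi/2n)$, and $\lambda^{2T}\to e^{-200\pi^2}>\omega$. The matrix $Q$ is nonnegative with row sums at most one, and $h_0\ge H\psi-12r$. Thus (4) gives
$$h_t\ge\omega H\psi-13r\ge4r\qquad\text{on }J .$$
The same argument applies to $y_t$. □

The assumption on memory enters only through the next lemma.

**Lemma 8.** *With high probability, at every $t<T$ the pair is separated and $z_t$ has fewer than $n/2000$ predicted positions.*

**Proof.** Fix $t$ and put $\delta=1/2000$. Let $Z$ be the set of states $z$ that have at least $\delta n$ predicted positions for some profile $h_y$ separated from $z$ and some one of the $2^s$ laws available at this step.

First fix both profiles, the law, and the order of $B$. Choose the orders of the layers of $A$ uniformly. Reveal the layers from highest to lowest, and reveal each layer from left to right.

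Just before $z(i+1)$ is revealed, we know $a$, $V$ and, by Lemma 5, every $W(u,v)$. By Lemma 6, the conditional probability that $i$ is predicted is at most $1/|V|$. The size $|V|$ depends only on $i$ and the profile. So a specified set of $\lceil\delta n\rceil$ positions is entirely predicted with probability at most
$$\prod\frac1{|V|}\le r^{-\delta n}\Big(\frac{r^r}{r!}\Big)^m\le r^{-\delta n}e^n .$$
Now sum over the sets of positions, the profiles $h_y$ and the laws. Among the states with any given profile, the proportion in $Z$ is at most
$$2^s4^ne^nr^{-\delta n}\le n^{-\delta n/2}e^{O(n)} . \tag{5}$$

Let $\mathbf P_0$ be the law of the ordinary Karzanov/Khachiyan chain with the same initial distribution as $z_0$. This law is invariant under permutations within layers. Its state at time $t$ is therefore uniform given its profile, and (5) bounds $\mathbf P_0(z_t\in Z)$.

For the actual process, condition only on $z_0,\dots,z_u$. Each legal transposition still has probability in $[(1-\varepsilon)\kappa,\kappa]$. Since $K$ holds with probability at least $1/2$, the $\chi^2$-divergence of this step from a step of $K$ is at most
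$$(n-1)\kappa\varepsilon^2+2\big((n-1)\kappa\varepsilon\big)^2=\varepsilon^2 .$$
Consequently, the likelihood ratio of the path up to time $t$ has second moment at most $(1+\varepsilon^2)^T\le e^{n/50}$ under $\mathbf P_0$. By Cauchy–Schwarz,
$$\mathbf P(z_t\in Z)\le n^{-\delta n/4}e^{O(n)} .$$
A union bound over $t$, together with Lemma 7, finishes the proof. □

Write $\langle\cdot\rangle$ for the average over $0\le t<T$. For an adapted process $\Theta$, put
$$D\Theta_t=\kappa^{-1}\mathbf E[\Theta_{t+1}-\Theta_t\mid\mathcal F_t].$$
If $\Theta$ has increments $O(n)$, then Freedman's inequality with $x=n^3$ and $v=O(n^5)$ shows that, with high probability,
$$\Big|\langle D\Theta\rangle-\frac{\Theta_T-\Theta_0}{100n^2}\Big|\le\frac n{100}. \tag{6}$$

**Lemma 9.** *With high probability, the average number of tight elements in the layers of $A$ is at most $0.07n$. The same holds for $B$.*

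**Proof.** By symmetry it suffices to treat $A$. All elements considered below belong to its layers. The drift estimates are made on the event of Lemma 8.

Let $\kappa\iota_t$ be the conditional expected number of elements that cease to be tight in step $t$. Let $G_t$ count the unordered pairs of tight elements that share a layer and are at distance at most $50$ in $z_t$. Let $G_t^1$ count those at distance $1$.

Consider such a pair in positions $i,i+1$, where $i$ is not predicted. After the step, one of its elements has position at most $i$. By Lemma 6, at least one of them ceases to be tight with probability at least $\kappa/2$. Each element belongs to at most two adjacent pairs, so
$$G_t^1\le4\iota_t+n/2000 . \tag{7}$$

*Elements rarely cease to be tight.* Let $M=10^9$, put $\phi(\sigma)=\max(M-\sigma,0)^2$, and set $\Phi_t=\sum_a\phi(\sigma(a))$.

Tight elements contribute at most $-M\iota_t$ to $D\Phi_t$. Elements with slack at least $M+2$ contribute nothing, since slack falls by at most $2$ in a step.

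Suppose that $1\le\sigma(a)\le M+1$, and that in $z_t$ the element $a$ is neither first nor among the last $M+2$ of its layer. Apply Lemma 5 with $i=R_t(a)$. If $u$ is the last element of the layer, then $W(a,u)\in Y_t$.

Let $\xi$ be the displacement of $a$ when $f_t$ acts on $W(a,u)$, minus its displacement from $z_t$ to $z_{t+1}$. The new slack is at least $\sigma(a)+\xi$. In $W(a,u)$, the element $a$ moves right with probability $\kappa$. In $z_t$, it moves left with probability at least $(1-\varepsilon)\kappa$. No transposition has probability above $\kappa$. Hence, conditionally,
$$\mathbf E\xi\ge-\varepsilon\kappa,\qquad \mathbf E\xi^2\le8\kappa .$$
The function $\phi$ is nonincreasing and satisfies $\phi(\sigma+\xi)\le\phi(\sigma)+\phi'(\sigma)\xi+\xi^2$. So $a$ contributes at most $2M\varepsilon+8\le9$.

There remain at most $m(M+3)$ elements. By (2), the slack of each falls with probability at most $2\kappa$, so together they contribute $O(1)$. As $|A|=n/2$,
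$$D\Phi_t\le5n-M\iota_t .$$
Since $0\le\Phi_t\le M^2n$, inequality (6) gives, with high probability,
$$\langle\iota\rangle\le6n/M. \tag{8}$$

*Tight elements are rarely close together.* Put $w(d)=\max(51-d,0)^2$. Let $\Psi_t$ be the sum of $w(\text{distance})$ over all pairs of tight elements that share a layer. We first follow the pairs present at time $t$, ignoring changes in tightness.

An element lying between two members of a layer is incomparable with both. So for a pair at distance $d\ge2$, both inward moves are legal. For $2\le d\le50$, the pair contributes at least
$$2(1-\varepsilon)\big(w(d-1)-w(d)\big)-2\big(w(d)-w(d+1)\big)\ge3$$
to $D\Psi_t$. A more distant pair contributes at least $0$, and an adjacent pair at least $-198$.

New tight elements can only increase $\Psi$. An element that ceases to be tight removes at most $100\cdot50^2$ from it. Using (7),
$$D\Psi_t\ge3G_t-201G^1_t-250000\,\iota_t\ge3G_t-0.101n-251000\,\iota_t .$$
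Since $\Psi_t=O(n)$, inequalities (6) and (8) give $\langle G\rangle\le0.04n$ with high probability.

Finally, list the tight elements of each layer from left to right. The layers of $A$ occupy disjoint ranges of positions, so at most $n/50$ of the consecutive gaps exceed $50$. There are therefore at most $G_t+n/50+m$ tight elements, which proves the lemma. □

**Lemma 10.** *With high probability, the average number of open peaks in $J$ is at least $0.07n$.*

**Proof.** Let $N_t$ be the number of peaks, so that there are at most $N_t+1$ valleys. Put $\Theta_t=\sum_\ell h_t(\ell)^2\in[0,n^3]$.

Transposing a peak or valley at $i$ changes $\Theta_t$ by $2h_t(i)\Delta h_t(i)+4$. Summation by parts gives $\sum_ih_t(i)\Delta h_t(i)=-n$. The declined moves add at most $\varepsilon n^2$ to $D\Theta_t$, since there are at most $n/2$ peaks and $h_t\le n/2$. Thus
$$D\Theta_t\le-2n+8N_t+4+n/100 .$$
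By (6), $\langle D\Theta\rangle\ge-n/50$ with high probability, and then $\langle N\rangle\ge0.24n$.

Each element belongs to at most one peak. Discard the peaks containing a tight element or an element outside the layers. By Lemma 9, at least $(0.24-0.14-0.03)n$ peaks remain on average. They are open and lie in $J$. □

**Proof of Theorem 3.** The eigenvalues of $Q$ are $\lambda_k=1-4\kappa\sin^2(k\pi/2n)$, and
$$Q^w(\ell,j)=\frac2n\sum_{k=1}^{n-1}\lambda_k^w\sin\frac{k\pi\ell}n\,\sin\frac{k\pi j}n .$$
For $w\ge T$ and $k\ge2$, we have $(\lambda_k/\lambda)^w\le e^{-100(4k^2-\pi^2)}$. Together with $|\sin k\theta|\le k|\sin\theta|$, this gives, for $T\le w\le2T$,
$$\frac\omega n\psi(\ell)\psi(j)\le Q^w(\ell,j)\le\frac1{2n}.$$
In particular, $Q^{2T}h_0\ge-6r$. By (4) and Lemma 10, with high probability,
$$h_{2T}\ge 2\varepsilon\kappa T\cdot0.07n\cdot\frac{\omega}{100n}\,\psi-7r\ge H\psi-7r .$$
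The symmetric estimate holds for $y_{2T}$. So an epoch that starts with a good pair keeps the states distinct and ends with a good pair, except with probability $e^{-cn}$.

At time zero, take a state $z$ that lists $B$ before $A$ and a state $y$ that lists $A$ before $B$. This pair is good. A union bound over the epochs proves the theorem. □

**Remark 11.** Each call of CFTP restarts the bounding chain from $\Omega$. Summing Theorem 3 over calls of prescribed lengths shows that, under its hypotheses, CFTP takes more than $e^{cn/2}$ steps with probability at least $1-e^{-cn/2}$. With $(n+1)\log_2n$ bits of memory, the algorithm of [6] takes $O(n^3\ln n)$ expected steps on the same partial order.

## 5. Other schedules

A *schedule* is a sequence of positions $i_t$ and probabilities $p_t\in[0,1]$. Its kernel $K_t$ transposes positions $i_t,i_t+1$ with probability $p_t$ if their elements are incomparable, and otherwise holds. Every such kernel preserves the uniform distribution. A random schedule drawn before the coupling is run is handled by conditioning on it.

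**Theorem 12.** *Let $n$ be even and sufficiently large, and let the partial order consist of two disjoint chains of size $n/2$. Fix any schedule, any complete coupling of its kernels, and any interval bounding chain. If at most $10^{-4}n^3\ln n$ of the first $t$ steps have $0<p_u<1$, then*
$$\mathbf P(|Y_t|=1)\le512/\sqrt n .$$

**Proof.** Here a state can be identified with its profile. By (1), the hull of a set consists of all profiles between its pointwise minimum and maximum. Put $q_u=\min(p_u,1-p_u)$.

*Two slow states.* Start $z$ at the highest profile and $y$ at the lowest. We keep them in the bounding chain so that, at step $u$, their difference $g=z-y$ changes only at $i=i_u$, and
$$\mathbf E[g_{u+1}(i)-g_u(i)\mid\mathcal F_u]=q_u\Delta g_u(i),\qquad \operatorname{Var}(g_{u+1}(i)\mid\mathcal F_u)\le32q_u. \tag{9}$$
The change is at most $4$ in absolute value. So the variance bound holds whenever a change has probability at most $2q_u$.

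*Case 1: $p_u\le1/2$.* Both states follow $f_u$, and (9) is immediate.

*Case 2: $p_u>1/2$, and the profiles agree at $i-1,i,i+1$.* Again both follow $f_u$. The mean change and $\Delta g_u(i)$ are both zero. A change requires that one state miss an available transposition, which has probability at most $2q_u$.

*Case 3: $p_u>1/2$, and the profiles do not agree at all three points.* We claim that if $x\in\{z,y\}$ has a peak or valley at $i$, then
$$\mathbf P(x\notin Y_{u+1}\mid\mathcal F_u)\le q_u .$$
By symmetry, take a peak, and let $x'$ be the other state.

If $x'(i)<x(i)$, then the profile obtained by lowering the peak of $x$ lies in $Y_u$. It is mapped to $x$ with probability $p_u=1-q_u$.

Otherwise, either $x'(i)\ge x(i)+2$, or $x'(i)=x(i)$ and $x'$ has no peak at $i$. In both cases $f_u(x')(i)\ge x(i)$. So $x$ lies between $f_u(x)$ and $f_u(x')$, and the claim follows.

The event $x\notin Y_{u+1}$ is contained in the event that $f_u$ moves $x$, which has probability $p_u\ge q_u$. By declining the move with a suitable probability when $x\in Y_{u+1}$, we can make $x$ move with probability exactly $q_u$. This gives (9).

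*A second moment bound.* We adapt Wilson's method [13] to a test vector that changes with time. Put $d_u(j)=g_u(j)-g_u(j-1)$ for $1\le j\le n$, and $\mu_u=\mathbf Ed_u$. By (9), $\mathbf E[d_{u+1}\mid\mathcal F_u]=Q_ud_u$, where
$$Q_u=(1-q_u)I+q_u\tau_u$$
and $\tau_u$ exchanges coordinates $i_u,i_u+1$.

Define $v_t=\mu_t$ and $v_u=Q_uv_{u+1}$ for $u<t$. Then $v_u\cdot d_u$ is a martingale. Its conditional variance at step $u$ is at most
$$32q_u\big(v_{u+1}(i_u)-v_{u+1}(i_u+1)\big)^2\le32\big(\|v_{u+1}\|_2^2-\|v_u\|_2^2\big).$$
Thus $\mu_t\cdot d_t$ has mean $\|\mu_t\|_2^2$ and variance at most $32\|\mu_t\|_2^2$. Since $|Y_t|=1$ forces $d_t=0$, Chebyshev's inequality gives
$$\mathbf P(|Y_t|=1)\le32/\|\mu_t\|_2^2 . \tag{10}$$

*The mean decays slowly.* This step is a truncated form of the energy argument for mass splitting due to Paterson, Peres, Thorup, Winkler and Zwick [10]; see also [3].

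Because $q_u\le1/2$, the entries of $\mu_u$ remain nonincreasing from left to right. Hence $\bar g_u=\mathbf Eg_u$ is concave, nonnegative and nonincreasing in $u$. Put
$$\Gamma_u=\max_j\bar g_u(j),\qquad S_u=\sum_{n/4\le j\le3n/4}\bar g_u(j).$$
Concavity gives $n\Gamma_u/8\le S_u\le n\Gamma_u$ and $\|\mu_u\|_1=2\Gamma_u$.

Fix a starting time, let $\Gamma$ be the maximum at that time, and put $b=4\Gamma/n$. Define the convex function
$$\chi(x)=\begin{cases}x^2,&|x|\le b,\\ 2b|x|-b^2,&|x|>b.\end{cases}$$
The energy $\sum_j\chi(\mu_u(j))$ never increases, and it starts at no more than $16\Gamma^2/n$.

Consider a later step with $n/4\le i_u\le3n/4$. By concavity, both entries being averaged lie in $[-b,b]$. If their difference is $x$, then $S$ falls by $q_ux$ and the energy falls by
$$2q_u(1-q_u)x^2\ge2(q_ux)^2 .$$
Other steps leave $S$ unchanged. The squares of the decreases of $S$ therefore sum to at most $8\Gamma^2/n$.

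By Cauchy–Schwarz, a period containing at most $n^3/2048$ steps with $q_u>0$ lowers $S$ by at most $n\Gamma/16$. This is at most half its starting value.

The first $t$ steps can be divided into at most $\frac14\log_2n$ such periods. Since $\Gamma_0=n$, we obtain $S_t\ge n^{7/4}/8$, and so
$$\|\mu_t\|_2^2\ge\frac{4\Gamma_t^2}{n}\ge\frac{\sqrt n}{16}.$$
Substituting into (10) completes the proof. □

**Remark 13.** The random scan of [6] and the deterministic scan of [7] are schedules of this kind, so the order $n^3\ln n$ is attained. A random-to-random move is a randomly chosen sequence of steps with $p_u=1$. Inserting any number of these moves leaves the lower bound unchanged. The theorem does not cover couplings that give different random-to-random moves to different states.

## 6. Conclusions

Among interval bounding chains, Huber's construction is optimal up to constants in two respects. No schedule of adjacent transpositions fixed in advance improves its worst-case number of steps. For the Karzanov/Khachiyan chain, reducing the memory of the coupling by a sufficiently large constant factor makes that number exponential.

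The restriction to intervals matters. The order $P_n$ is two-dimensional, so the Markovian monotone coupling of [2] applies to it, and detects coalescence by other means. Two questions remain open. The first is whether Theorem 3 holds when each element is assigned an arbitrary set of positions. The second is whether some partial order makes every Markovian complete coupling of the Karzanov/Khachiyan chain coalesce slowly, however coalescence is detected.

## References

[1] R. Bubley, M. Dyer, Faster random generation of linear extensions, Discrete Math. 201 (1999) 81–88.

[2] S. Felsner, L. Wernisch, Markov chains for linear extensions, the two-dimensional case, in: Proceedings of the Eighth ACM-SIAM Symposium on Discrete Algorithms, 1997, pp. 239–247.

[3] L. Florescu, Y. Peres, M.Z. Rácz, Optimal control for diffusions on graphs, arXiv:1703.09892.

[4] D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975) 100–118.

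[5] G.R. Grimmett, M. Holmes, Non-coupling from the past, arXiv:1907.05605.

[6] M. Huber, Fast perfect sampling from linear extensions, Discrete Math. 306 (2006) 420–428.

[7] M. Huber, Generating uniform linear extensions using few random bits, arXiv:2506.14725.

[8] A. Karzanov, L. Khachiyan, On the conductance of order Markov chains, Order 8 (1991) 7–15.

[9] V.S.A. Kumar, H. Ramesh, Coupling vs. conductance for the Jerrum–Sinclair chain, Random Structures Algorithms 18 (2001) 1–17.

[10] M. Paterson, Y. Peres, M. Thorup, P. Winkler, U. Zwick, Maximum overhang, Amer. Math. Monthly 116 (2009) 763–787.

[11] J.G. Propp, D.B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, Random Structures Algorithms 9 (1996) 223–252.

[12] H. Wang, Optimal mixing of random-to-random shuffling on linear extensions, arXiv:2611.19829.

[13] D.B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, Ann. Appl. Probab. 14 (2004) 274–325.

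[14] How many coin flips does it take to shuffle a deck?, preprint, arXiv:2612.25892.
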